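# Parameter-Independent Control Refinement under Arbitrary Noise, and the Worst Noise for Large Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-simulation relations transfer controllers from a nominal stochastic model to a parameterized family, through a state mapping that does not know the parameter. We ask how small their one-step probability loss $\delta$ can be at output precision $\varepsilon>0$, and which additive noise makes it largest. We consider full-state outputs and deterministic interfaces. For nonlinear systems with a contracting interface, every noise law admits $\delta=O(\Gamma/\varepsilon)$, where $\Gamma$ is an ellipsoidal size of the uncertainty. For a fixed contraction factor, this order is optimal in the worst case. We then consider $n$ identical stabilizable linear subsystems with unconstrained inputs, a symmetric set of unknown offsets of order $n^{-1/2}$, and root-mean-square precision. For noise with finite variance and Fisher information, we determine the optimal loss exactly as $n\to\infty$. Among all noise laws, the limiting loss is maximized by a single Gaussian law, up to translation. This rests on a sharp inequality between Fisher information and distortion, with constant $8/27$.

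## I. INTRODUCTION

Abstraction-based synthesis designs a controller on a simple model and refines it to the real system. For stochastic systems, the quality of the refinement is described by an output precision $\varepsilon$ and a probability loss $\delta$ per step [2].

Schön, van Huijgevoort, Haesaert and Soudjani [1] extended this method to systems with an unknown parameter. Their state mapping must turn each observed transition into a nominal one without using that parameter. They construct such a mapping for Gaussian noise and $\varepsilon=0$. The loss is the total variation distance between the noise and its shift by the model error.

In that construction, the noise is what hides the parameter. The loss therefore tends to one as the noise vanishes, and it typically equals one for discrete noise. Yet for a contracting system with no noise and a small model error, a positive precision allows $\delta=0$. This suggests that the hardest noise lies somewhere in between.

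> **Problem 1:** Given a precision $\varepsilon>0$, what is the least loss of a parameter-independent state mapping, and for which noise is it largest?

We give three answers. Throughout, the noise is additive, the output is the state, the abstract model is the nominal one, and the interface is deterministic.

1. If the interface contracts by a factor $\lambda<1$, every noise law admits $\delta\le\pi\Gamma/((1-\lambda)\varepsilon)$. Here $\Gamma^2$ is the least trace of a centered ellipsoid containing the model errors. For linear systems with a symmetric spanning set of unknown offsets, some Gaussian noise forces $\delta\ge\frac1{100}\min\{1,\Gamma/\varepsilon\}$ (Thm. 1).
2. Take $n$ copies of a stabilizable linear system with unconstrained inputs, offsets in $n^{-1/2}\Theta$ for such a set $\Theta$, and root-mean-square precision. If the noise has finite variance and Fisher information, the optimal loss converges. Its limit is given by a convex problem for one subsystem (Thm. 2).
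3. For these ensembles, the largest limiting loss over all noise laws is
$$1-2\Phi\Big(-\sqrt{2/27}\;\Gamma_P/\varepsilon\Big),$$
where $\Phi$ is the standard normal distribution function and $\Gamma_P$ is $\Gamma$ weighted by a Riccati matrix. Only the translates of one Gaussian law attain it (Thm. 3).

Sec. II gives the setting. Secs. III–V prove the three results in turn, and Sec. VI treats two examples.

**Related work:** The relations of [1] were combined with Bayesian identification in [3] and extended to networks and Gaussian mixture noise in [4]. For known linear models, [5] trades $\varepsilon$ against $\delta$ by shifting the noise coupling. These works construct relations. To our knowledge, neither a bound that is uniform over noise laws nor a converse over all parameter-independent state mappings has been given. A different approach keeps the uncertainty inside the abstract model [6], and our lower bounds do not apply to it.

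Several tools are borrowed. Adding noise and then sampling from the posterior is the replica construction that [7] uses for imitation learning. The squared-cosine dither is a classical minimizer of Fisher information, used for privacy in [8]. The functional $\Gamma$ and its dual formula appear in [9]. Distortion under an exact distribution constraint is studied for compression in [10], and the removal of a Gaussian mean shift by learned linear maps in [11]. Our spectral calculation for reversible diffusions is in the tradition of [12]. We are not aware of earlier versions of Thm. 2 or of the $8/27$ inequality.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. Put
$$\Psi(j):=1-2\Phi(-\sqrt j/2)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(\sqrt j,1)\big).$$

A family $(Q_h)_{h\in\mathbb R^d}$ is *differentiable in quadratic mean* (DQM) with *score* $\ell\in L^2(Q_0)$ if
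$$\int\Big(\sqrt{dQ_h}-\big(1+\tfrac12h^\top\ell\big)\sqrt{dQ_0}\Big)^2=o(|h|^2).$$
Its *information* is $F=\int\ell\ell^\top dQ_0$. The image of a DQM family under a probability kernel is DQM, and its score is the conditional expectation of $\ell$ given the output [13].

A law $\nu$ has *finite Fisher information* if it has a density $p$ with $\sqrt p\in H^1(\mathbb R^d)$. Its translates are then DQM with score $\rho=-\nabla p/p$. Moreover, $\int\nabla\phi\,d\nu=\int\phi\rho\,d\nu$ for $\phi\in C_b^1$.

We need local asymptotic normality in the following form.

**Lemma 1:** *Let $(Q_h)$ be DQM, and let $h_i=h_{n,i}$ be bounded with $\frac1n\sum_{i\le n}h_i^\top Fh_i\to j$. Let $L$ be the density of the absolutely continuous part of $\bigotimes_iQ_{h_i/\sqrt n}$ with respect to $Q_0^n$. Under $Q_0^n$,*
$$\log L=n^{-1/2}\sum_ih_i^\top\ell(X_i)-j/2+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N(-j/2,j).$$
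*The total variation distance between the two products tends to $\Psi(j)$.*

*Proof.* We follow [14, Thm. 7.2]. Let $Y_i=2\big(\sqrt{dQ_{h_i/\sqrt n}/dQ_0}(X_i)-1\big)$. Uniformly in $i$, DQM gives
$$\mathbb E\big(Y_i-n^{-1/2}h_i^\top\ell(X_i)\big)^2=o(1/n),\qquad \mathbb EY_i=-h_i^\top Fh_i/(4n)+o(1/n).$$
Hence $\sum Y_i=n^{-1/2}\sum h_i^\top\ell(X_i)-j/4+o_{\mathbb P}(1)$. Also $\sum Y_i^2\to j$ and $\max|Y_i|\to0$ in probability. Expand $\log L=2\sum\log(1+Y_i/2)$ and apply Lindeberg's theorem. The last claim follows because the distance equals $1-\mathbb E[L\wedge1]$. ∎

For a compact set $\mathcal G\subset\mathbb R^d$, define
$$\Gamma(\mathcal G)^2:=\min\{\operatorname{tr}S:\ gg^\top\preceq S\ \ \forall g\in\mathcal G\},\qquad \mathcal K(\mathcal G):=\operatorname{conv}\{gg^\top:g\in\mathcal G\}.$$

**Lemma 2 (cf. [9]):** *If $\mathcal G$ spans $\mathbb R^d$, then $\Gamma=\max_{\Pi\in\mathcal K(\mathcal G)}\operatorname{tr}\Pi^{1/2}$. The optimizers $S_*$ and $\Pi_*$ are unique and positive definite, and $S_*=\Gamma\,\Pi_*^{1/2}$. Every random $\xi\in\mathcal G$ with $\mathbb E\xi\xi^\top=\Pi_*$ satisfies $\xi^\top S_*^{-1}\xi=1$ almost surely.*

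*Proof.* For feasible $S$ and $\Pi$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}\Pi^{1/2})^2\le\operatorname{tr}S\,\operatorname{tr}(S^{-1}\Pi)\le\operatorname{tr}S.$$
A maximizer $\Pi_*$ is nonsingular. Otherwise, mixing in a positive definite element of $\mathcal K(\mathcal G)$ with small weight $\eta$ would gain order $\sqrt\eta$ and lose order $\eta$. First-order optimality gives $g^\top\Pi_*^{-1/2}g\le\operatorname{tr}\Pi_*^{1/2}$ on $\mathcal G$. Thus $(\operatorname{tr}\Pi_*^{1/2})\Pi_*^{1/2}$ is feasible and attains equality. The equality cases of the two inequalities give the remaining claims. ∎

For example, a ball of radius $r$ has $\Gamma=r\sqrt d$, and a box $\prod_l[-r_l,r_l]$ has $\Gamma=\sum_lr_l$.

### B. Parametric systems and uniform refinements

Consider
$$\mathbf M(\theta):\quad x^+=f(x,u;\theta)+w,\qquad y=x\in\mathbb R^d,\qquad\theta\in\Theta,\tag{1}$$
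with measurable $f$ and i.i.d. noise of known law $\nu$. The abstract model is $\widehat{\mathbf M}=\mathbf M(\theta_0)$, with the same initial state. The *offset* is $\gamma(x,u,\theta)=f(x,u;\theta)-f(x,u;\theta_0)$.

By the *linear case* we mean
$$f(x,u;\theta)=Ax+Bu+\theta,\qquad\theta_0=0,\tag{2}$$
where $\Theta=-\Theta$ is compact, contains $0$ and spans $\mathbb R^d$.

An *interface* is a measurable function $u=\mathbf i(\hat x,x,\hat u)$. A *state mapping* is a probability kernel $\mathbf s(d\hat x^+|\hat x,x,x^+,\hat u)$. Given $(\hat x,x,\hat u)$, these and $\mathbf M(\theta)$ determine a law $\mathbb P_\theta$ for $(\hat x^+,x^+)$.

**Definition 1 (Uniform refinement):** A uniform $(\varepsilon,\delta)$-refinement consists of a measurable relation $\mathcal R$, an interface and a state mapping, none depending on $\theta$, such that:

- (a) the initial states are related, and related states are at distance at most $\varepsilon$;
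- (b) for all $(\hat x,x)\in\mathcal R$, $\hat u$ and $\theta$, there is a measure $v_\theta\le\mathbb P_\theta$ of mass at least $1-\delta$, concentrated on $\mathcal R$, whose $\hat x^+$-marginal is dominated by the transition law of $\widehat{\mathbf M}$.

This is a sub-simulation relation with a valid control refinement [1, Defs. 5–7], in which only the sub-probability coupling depends on $\theta$. The temporal logic guarantee of [1, Prop. 1] therefore applies.

Fix $(\hat x,x,\hat u)$, and put
$$z=x^+-f(x,u;\theta_0),\qquad\hat w=\hat x^+-f(\hat x,\hat u;\theta_0),\qquad b=f(x,u;\theta_0)-f(\hat x,\hat u;\theta_0).$$
A state mapping is then a kernel from the residual $z=w+\gamma$ to $\hat w$. The error $e=x-\hat x$ evolves as
$$e^+=b+z-\hat w.\tag{3}$$

**Lemma 3:** *Let $Q_\theta$ be the law of $\hat w$ under $\mathbb P_\theta$. Put $\delta_1=\mathrm{TV}(Q_\theta,\nu)$ and $\delta_2=1-\mathbb P_\theta(\mathcal R)$. A measure $v_\theta$ as in (b) exists if $\delta_1+\delta_2\le\delta$, and only if $\max\{\delta_1,\delta_2\}\le\delta$.*

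*Proof.* For sufficiency, multiply $\mathbb P_\theta$ by $\mathbf 1_{\mathcal R}\,\frac{d(Q_\theta\wedge\nu)}{dQ_\theta}(\hat w)$. For necessity, $v_\theta\le\mathbf 1_{\mathcal R}\mathbb P_\theta$, and its $\hat w$-marginal lies below $Q_\theta\wedge\nu$. ∎

### C. Problem statement

> **Problem 2:** Let $\delta^*(\nu,\varepsilon)$ be the infimum of the $\delta$ for which a uniform $(\varepsilon,\delta)$-refinement exists. Determine $\delta^*(\nu,\varepsilon)$ and the laws $\nu$ that maximize it.

**Remark 1:** A uniform refinement serves all abstract controllers and specifications at once. Our lower bounds do not cover refinements tailored to one specification, or interfaces that inject randomness into the plant.

## III. CONTROL REFINEMENT UNDER ARBITRARY NOISE

The state mapping can supply its own masking noise. Let $W\sim\nu$, and let $U$ be an independent *dither*. The *posterior kernel* is the conditional law of $W$ given $W+U$. It maps the law of $W+U$ back to $\nu$. We obtain $\hat w$ by applying this kernel to $z+U$. The dither is internal to the controller and is not added to the plant input.

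**Theorem 1:** *Let $\varepsilon>0$.*

*(a) Suppose that all offsets of (1) lie in a compact set $\mathcal G$. Suppose that, for some $\lambda<1$, an interface achieves $|b|\le\lambda\varepsilon$ for all $\hat u$ whenever $|x-\hat x|\le\varepsilon$. Then, for every probability measure $\nu$,*
$$\delta^*(\nu,\varepsilon)\le\frac{\pi\,\Gamma(\mathcal G)}{(1-\lambda)\varepsilon}.$$

*(b) In the linear case, there is a nondegenerate Gaussian $\nu$ such that, for all $A$ and $B$,*
$$\delta^*(\nu,\varepsilon)\ge\frac1{100}\min\Big\{1,\frac{\Gamma(\Theta)}\varepsilon\Big\}.$$

*Proof.* (a) We may assume $\Gamma>0$. Write an optimal $S$ as $\sum_ls_l^2o_lo_l^\top$, with $s_l>0$ and orthonormal $o_l$. Put $c=(1-\lambda)\varepsilon/(2\Gamma)$ and $U=c\sum_ls_lY_lo_l$, where the $Y_l$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$.

Since $|U|\le c\Gamma$, we can choose a version of the posterior kernel that moves every point by at most $c\Gamma$. Then $|z-\hat w|\le(1-\lambda)\varepsilon$. By (3), the relation $|e|\le\varepsilon$ is always preserved, so $\delta_2=0$.

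Every offset has the form $\gamma=\sum_ls_lh_lo_l$ with $|h|\le1$. The density $q$ of $Y$ has information $\pi^2I$. By data processing and Cauchy–Schwarz,
$$\delta_1\le\mathrm{TV}(Y+h/c,\,Y)\le\frac1{2c}\int|h^\top\nabla q|\le\frac\pi{2c}.$$
Lemma 3 gives the claim.

(b) Put $t=\frac14\min\{1,\Gamma/\varepsilon\}$ and $\nu=\mathcal N(0,t^{-2}S_*)$. Take a uniform refinement with $\delta\le1/100$, and fix a related pair and an input. Let $\xi\in\Theta$ be finitely supported with $\mathbb E\xi\xi^\top=\Pi_*$, and put $\ell_\theta(z)=t\,\theta^\top S_*^{-1}z$. By Lemma 2,
$$\mathbb E_\xi\,\ell_\xi(e)^2=t^2|e|^2/\Gamma^2\le1/16\qquad\text{for }|e|\le\varepsilon.$$
So some atom $\theta$ of $\xi$ satisfies $\mathbb E_0[\ell_\theta(e^+)^2\mathbf 1_{\mathcal R}]\le1/16$.

Let $H=\sin\ell_\theta(\hat w-b)$. By (3) and Lemma 3,
$$\mathbb E_0\big(H-\sin\ell_\theta(z)\big)^2\le\tfrac1{16}+4\delta,\qquad\mathbb E_\theta H-\mathbb E_0H\le4\delta.$$
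The variable $\ell_\theta(z)$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(t,1)$ under $\mathbb P_\theta$. Because the state mapping does not depend on $\theta$, we have $L=d\mathbb P_\theta/d\mathbb P_0=\exp(t\ell_\theta(z)-t^2/2)$. Therefore
$$4\delta\ge\mathbb E_0[(L-1)H]\ge e^{-1/2}\sin t-\sqrt{e^{t^2}-1}\,\sqrt{\tfrac1{16}+4\delta}\ge0.6\,t-0.33\,t.$$
Hence $\delta\ge t/16$, which proves the claim. ∎

**Remark 2:** A mapping that knows $\theta$ can take $\hat w=z-\gamma$. For offsets in a ball of radius $r$, it achieves $\delta=0$ at $\varepsilon=r/(1-\lambda)$. Without $\theta$, a small loss $\delta$ requires $\varepsilon$ of order $r\sqrt d/\delta$ for the worst noise.

## IV. THE EXACT LOSS FOR LARGE LINEAR ENSEMBLES

### A. Ensembles and residual information

Consider $n$ copies of the linear case (2), with $(A,B)$ stabilizable and unconstrained inputs:
$$x_i^+=Ax_i+Bu_i+\theta_i/\sqrt n+w_i,\qquad\theta_i\in\Theta,\quad i=1,\dots,n.\tag{4}$$
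The noises $w_i\sim\nu$ are independent. The output distance is $(\frac1n\sum_i|x_i-\hat x_i|^2)^{1/2}$. The scaling $n^{-1/2}$ is the one under which the loss in [1, Thm. 3] does not depend on $n$.

Let $\delta_n^*(\nu,\varepsilon)$ be the optimal loss for (4). The relation, the interface and the state mapping may couple all subsystems.

Define $P\succeq I$ by $|e_0|_P^2=\inf\sum_{k\ge0}|e_k|^2$, where the infimum runs over trajectories of $e_{k+1}=Ae_k+Bu_k$. This is the minimum-variance Riccati matrix, and it satisfies
$$|e|_P^2=|e|^2+\min_u|Ae+Bu|_P^2.\tag{5}$$
Let $u=Ke$ attain the minimum, and put $A_K=A+BK$. Then $P=I+A_K^\top PA_K$, so $A_K$ is Schur stable.

Let $\mathcal C(\nu,\varepsilon)$ be the set of laws $\kappa$ of pairs $(W,\hat W)$ with both marginals $\nu$ and $\mathbb E|W-\hat W|_P^2\le\varepsilon^2$. If $\nu$ has finite Fisher information, put
$$m_\kappa(\hat W)=\mathbb E_\kappa[\rho(W)\,|\,\hat W],\qquad F_\kappa=\int m_\kappa m_\kappa^\top\,d\nu.$$
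Thus $F_\kappa$ is the information about a shift that survives the passage from $W$ to $\hat W$. Define the *residual information*
$$J(\nu,\varepsilon):=\inf_{\kappa\in\mathcal C(\nu,\varepsilon)}\max_{\theta\in\Theta}\theta^\top F_\kappa\theta=\max_{\Pi\in\mathcal K(\Theta)}\inf_{\kappa\in\mathcal C(\nu,\varepsilon)}\operatorname{tr}(\Pi F_\kappa).\tag{6}$$
The equality is the minimax theorem [15]. Indeed, $m_\kappa$ is affine in $\kappa$, so $\operatorname{tr}(\Pi F_\kappa)$ is convex in $\kappa$. It is also linear in $\Pi$ on a compact convex set.

**Theorem 2:** *For the ensemble (4), let $\varepsilon>0$ and let $\nu$ have finite Fisher information. Then $\limsup_n\delta_n^*(\nu,\varepsilon)\le\Psi(J(\nu,\varepsilon))$. If $\nu$ also has finite variance, then*
$$\lim_{n\to\infty}\delta_n^*(\nu,\varepsilon)=\Psi\big(J(\nu,\varepsilon)\big).$$

The next two subsections prove the two directions.

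### B. Construction of the refinement

**Lemma 4:** *Let $\nu$ be arbitrary. Let $W\sim\nu$ and $U\sim\mathcal N(0,s^2I)$ be independent, with $s>0$, and let $\hat W\sim k(\cdot\,|\,W+U+h)$ for a kernel $k$. Suppose that, at $h=0$, $\hat W\sim\nu$ and $\mathbb E|W-\hat W|_P^2<\varepsilon^2$. Then the law of $\hat W$ is DQM in $h$, and its information $F$ satisfies*
$$\limsup_n\delta_n^*(\nu,\varepsilon)\le\Psi\big(\max_{\theta\in\Theta}\theta^\top F\theta\big).$$

*Proof.* The law of $\hat W$ is the image of $\mathcal N(h,s^2I)$ under a fixed kernel, so it is DQM.

At $h=0$, put $\Delta=W-\hat W$ and $N=\mathbb E\Delta\Delta^\top$. We have $\mathbb E\Delta=0$: clip the coordinates of the equidistributed $W$ and $\hat W$, and use dominated convergence. Choose $\eta>0$ with $\operatorname{tr}(P(N+\eta I))\le\varepsilon^2$, and solve
$$\Sigma=A_K\Sigma A_K^\top+N+\eta I.$$
Then $\operatorname{tr}\Sigma=\operatorname{tr}(P(N+\eta I))\le\varepsilon^2$. With independent dithers $U_i$, take
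$$\mathcal R=\Big\{\tfrac1n\textstyle\sum_ie_ie_i^\top\preceq\Sigma\Big\},\qquad u_i=\hat u_i+Ke_i,\qquad\hat w_i\sim k(\cdot\,|\,z_i+U_i).$$
Condition (a) of Def. 1 holds.

The next error is $e_i^+=c_i+\Delta_i$, where $c_i=A_Ke_i+\theta_i/\sqrt n$ and $\Delta_i=w_i-\hat w_i$. On $\mathcal R$,
$$\tfrac1n\textstyle\sum_ic_ic_i^\top\preceq A_K\Sigma A_K^\top+O(n^{-1/2})I.$$
For large $n$, leaving $\mathcal R$ therefore requires
$$\Big\|\tfrac1n\textstyle\sum_i\Delta_i\Delta_i^\top-N\Big\|+2\Big\|\tfrac1n\textstyle\sum_ic_i\Delta_i^\top\Big\|>\eta/2.$$
When the $\Delta_i$ have their zero-offset law, this event has probability $o(1)$, uniformly in these vectors $c$. This follows from the law of large numbers and Chebyshev's inequality.

The law of $(w_i,\,U_i+\theta_i/\sqrt n,\,\hat w_i)_{i\le n}$ has a density with respect to its zero-offset law. The second moment of that density is at most $\exp(\max_\Theta|\theta|^2/s^2)$. By Cauchy–Schwarz, $\delta_2\to0$ uniformly over parameters and related pairs.

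Finally, take any sequence of parameters, and apply Lemma 1 along subsequences on which $\frac1n\sum\theta_i^\top F\theta_i$ converges. This gives $\limsup_n\sup\delta_1\le\Psi(\max_\Theta\theta^\top F\theta)$. Lemma 3 completes the proof. ∎

*Proof of the upper bound in Thm. 2.* Take $\kappa\in\mathcal C(\nu,\varepsilon)$. Mixing in a little of the diagonal coupling makes the distortion constraint strict and changes $m_\kappa$ arbitrarily little in $L^2$.

Let $k$ first apply the posterior kernel, producing $W'\sim\nu$, and then the kernel of $\kappa$. Since $W+U-W'$ has the law of $U$, we have $W-W'\to0$ in $L^2$ as $s\to0$. So Lemma 4 applies for small $s$.

Approximating $\rho$ in $L^2(\nu)$ by Lipschitz functions shows that $\rho(W)-\rho(W')\to0$ in $L^2$. Hence the score $\mathbb E[\rho(W)|\hat W]$ tends to $m_\kappa$, and $F\to F_\kappa$. Take the infimum over $\kappa$. ∎

### C. The converse

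*Proof of the lower bound in Thm. 2.* We may assume $J=J(\nu,\varepsilon)>0$. For each $n$, take a uniform $(\varepsilon,\delta_n)$-refinement.

**Step 1: a test function.** Let $\Pi$ attain the maximum in (6). The closure in $L^2(\nu)$ of the convex set $\{\Pi^{1/2}m_\kappa:\kappa\in\mathcal C(\nu,\varepsilon)\}$ has an element of least norm. Write it as $\Pi^{1/2}g$ with $g\in L^2(\nu)$. Then
$$\int g^\top\Pi g\,d\nu=J,\qquad\mathbb E_\kappa\big[\rho(W)^\top\Pi g(\hat W)\big]\ge J\quad\forall\kappa\in\mathcal C(\nu,\varepsilon).\tag{7}$$
Let $\xi_1,\xi_2,\dots$ be i.i.d., symmetric and finitely supported in $\Theta$, with second moment $\Pi$. They will be the parameters. Put $j_0=\int\rho^\top\Pi\rho\,d\nu$ and
$$\Lambda=n^{-1/2}\sum_i\xi_i^\top\rho(z_i),\qquad T=n^{-1/2}\sum_i\xi_i^\top g(\hat w_i).$$

**Step 2: an extreme related pair.** Put $V(e)=\frac1n\sum_i|e_i|_P^2$. Its supremum $V^*$ over $\mathcal R$ is at most $\|P\|\varepsilon^2$. Fix a related pair with $V(e)\ge V^*-1/n$, and any abstract input. Whatever the interface does, (5) gives
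$$V(b)\ge V^*-\varepsilon^2-1/n.\tag{8}$$

Let $\mathcal T_n$ be the set of $z\in(\mathbb R^d)^n$ with the following two properties:

- the empirical law of $(z_i,\rho(z_i),g(z_i))$ is within $2$-Wasserstein distance $\eta_n$ of the law of $(W,\rho(W),g(W))$;
- $\big|\frac1n\sum_ib_i^\top P(z_i-\mathbb EW)\big|\le\eta_nV(b)^{1/2}$.

If $\eta_n\to0$ slowly enough, then $\nu^n(\mathcal T_n)\to1$, by the law of large numbers and Chebyshev's inequality.

Let $\mathcal H_n$ consist of the pairs $(z,\hat w)\in\mathcal T_n^2$ with $V(b+z-\hat w)\le V^*$. Expanding the square and using (8), we obtain on $\mathcal H_n$
$$V(z-\hat w)\le V^*-(1-2\eta_n)V(b)+2\eta_n\le\varepsilon^2+o(1).\tag{9}$$

**Step 3: a Gaussian limit.** Take any sequence of pairs from $\mathcal H_n$. The empirical laws of $(z_i,\rho(z_i),\hat w_i,g(\hat w_i))$ are relatively compact in the $2$-Wasserstein distance, because their two marginals converge. In any limit, these marginals are carried by the graphs of $\rho$ and $g$. By (9), the limit is thus the law of $(W,\rho(W),\hat W,g(\hat W))$ under some $\kappa\in\mathcal C(\nu,\varepsilon)$.

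Along a convergent subsequence, regard $(\Lambda,T)$ as a function of $\xi$ alone. Uniform integrability of the squares gives Lindeberg's condition. So $(\Lambda,T)$ converges to a centered Gaussian pair with variances $j_0$ and $J$. By (7), its covariance $c$ is at least $J$.

Tilting this pair by $e^{\Lambda-j_0/2}$ gives $T$ the law $\mathcal N(c,J)$. Hence, for every fixed $M$,
$$\limsup_n\ \sup_{\mathcal H_n}\ \mathbb E_\xi\Big[\big(e^{\Lambda-j_0/2}\wedge M\big)\mathbf 1_{T\le J/2}\Big]\le\Phi(-\sqrt J/2).\tag{10}$$

**Step 4: the coupled mass.** Let
$$E=\{\hat w\in\mathcal T_n,\ \ V(b+z-\hat w)\le V^*,\ \ T\le J/2\}.$$
For each value of $\xi$, Def. 1(b) gives
$$1-\delta_n\le\nu^n(\mathcal T_n^c)+\nu^n(T>J/2)+\mathbb P_\xi(E).\tag{11}$$
Let $L$ be the likelihood ratio of $z$, as in Lemma 1. Because the state mapping does not depend on $\xi$, the measure $\mathbb P_\xi-(L\wedge M)\mathbb P_0$ is positive. Thus
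$$\mathbb P_\xi(E)\le\mathbb E_0[(L\wedge M)\mathbf 1_E]+1-\mathbb E_0[L\wedge M].$$

Now average over $\xi$, which under $\mathbb P_0$ is independent of $(z,\hat w)$. By Lemma 1 and bounded convergence, replacing $L$ by $e^{\Lambda-j_0/2}$ costs $o(1)$. Restricting to $z\in\mathcal T_n$ also costs $o(1)$, after which (10) applies. The term $1-\mathbb E_0[L\wedge M]$ vanishes as $n\to\infty$ and then $M\to\infty$.

Finally, the average of $\nu^n(T>J/2)$ tends to $\Phi(-\sqrt J/2)$ by the central limit theorem. So (11) gives $\limsup_n(1-\delta_n)\le2\Phi(-\sqrt J/2)$. ∎

**Remark 3:** The interface and state mapping in Lemma 4 act on each subsystem separately. Under the assumptions of Thm. 2, coordination between subsystems gains nothing in the limit.

## V. THE WORST NOISE

Put $\Gamma_P=\Gamma(P^{1/2}\Theta)$. Equivalently, $\Gamma_P^2$ is the minimum of $\operatorname{tr}(PS)$ subject to $\theta\theta^\top\preceq S$ on $\Theta$. Let $S_P$ be the unique minimizer, and define
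$$\Sigma_*=\frac{3\varepsilon^2}{2\Gamma_P^2}\,S_P.$$

### A. A sharp inequality between information and distortion

To bound $J$, we generate $\hat W$ by running a reversible diffusion with invariant law $\nu$, started at $W$. Both the distortion and the surviving information are then integrals against one spectral measure.

**Proposition 1:** *Let $\varepsilon>0$.*

*(a) Every $\nu$ with finite Fisher information satisfies*
$$\varepsilon^2J(\nu,\varepsilon)\le\tfrac8{27}\,\Gamma_P^2.$$

*(b) Let $\nu_k$ have finite Fisher information and converge weakly to a law $\nu$, and let $\varepsilon_k\to\varepsilon$. If $\varepsilon_k^2J(\nu_k,\varepsilon_k)\to\frac8{27}\Gamma_P^2$, then $\nu$ is the convolution of $\mathcal N(0,\Sigma_*)$ with a probability measure.*

*(c) Equality holds in (a) if and only if $\nu$ is Gaussian with covariance $\Sigma_*$.*

*Proof.* Changing variables by $P^{1/2}$ in (6), we may assume $P=I$. Put $a_0=2\Gamma/(3\varepsilon^2)$ and $G_*=\Pi_*^{1/2}$. By Lemma 2, $\operatorname{tr}G_*=\Gamma$ and $\Sigma_*=G_*/a_0$.

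**Step 1: the diffusion.** Fix any $\Pi\succ0$, and put $G=\Pi^{1/2}$ and $\beta=G\rho$. For $\phi,\phi'\in C_b^\infty$, integration by parts in $L^2(\nu)$ gives
$$\mathcal E(\phi,\phi'):=\int\nabla\phi^\top G\nabla\phi'\,d\nu=-\langle\mathcal L\phi,\phi'\rangle,\qquad\mathcal L\phi=\operatorname{tr}(G\nabla^2\phi)-\beta^\top\nabla\phi.$$
The form is therefore closable. It is Markovian, so its closure is a Dirichlet form [16, Thm. 3.1.1]. We keep the name $\mathcal L$ for its self-adjoint generator and write $\mathcal E(\phi)=\mathcal E(\phi,\phi)$.

Since $\mathcal L1=0$, the symmetric Markov operator $e^{t\mathcal L}$ defines a coupling $\kappa_t$ of $\nu$ with itself. It satisfies $m_{\kappa_t}=e^{t\mathcal L}\rho$.

**Step 2: the spectral measure.** Let $\varsigma_l$ be the spectral measure of $-\mathcal L$ at the coordinate $\beta_l$. We have
$$\langle\beta_l,\phi\rangle^2=\Big(\int(G\nabla\phi)_l\,d\nu\Big)^2\le G_{ll}\,\mathcal E(\phi),$$
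and this bound extends to the form domain. Taking $\phi=(\eta-\mathcal L)^{-1}\beta_l$ gives $\int(\eta+a)^{-1}\varsigma_l(da)\le G_{ll}$. Let $\eta\downarrow0$. It follows that there is a probability measure $\mu$ on $[0,\infty)$ with
$$\textstyle\sum_l\varsigma_l(da)=(\operatorname{tr}G)\,a\,\mu(da),$$
where any missing mass of $\mu$ is placed at $0$.

Put $\alpha(r)=re^{-2r}$ and $\omega(r)=\int_0^1e^{-ry}dy$. We claim that
$$\operatorname{tr}(\Pi F_{\kappa_t})=\frac{\operatorname{tr}G}t\int\alpha(at)\,\mu(da),\qquad D(t):=\mathbb E_{\kappa_t}|W-\hat W|^2=2t\operatorname{tr}G\int\omega(at)\,\mu(da).\tag{12}$$
The first identity is the spectral formula for $\|e^{t\mathcal L}\beta\|^2$. For the second, the spectral theorem gives, for $\phi\in C_b^\infty$,
$$\mathbb E_{\kappa_t}\big(\phi(W)-\phi(\hat W)\big)^2=2t\,\mathcal E(\phi)-2\int_0^t(t-s)\langle\mathcal L\phi,e^{s\mathcal L}\mathcal L\phi\rangle\,ds.$$
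Take $\phi(x)=R\tanh(x_l/R)$ and let $R\to\infty$. Then $\mathcal E(\phi)\to G_{ll}$ and $\mathcal L\phi\to-\beta_l$ in $L^2$. The left side tends to $\mathbb E(W_l-\hat W_l)^2$, by Fatou's lemma and the Lipschitz bound. Sum over $l$ and use $\int_0^t(t-s)ae^{-as}ds=t-t\,\omega(at)$ to obtain (12).

**Step 3: a scalar inequality.** The product $\alpha\omega=e^{-2r}-e^{-3r}$ has its maximum $4/27$ at $r_0=\log(3/2)<1/2$. Put
$$\chi(r)=\frac{\alpha(r)}{\alpha(r_0)}+\frac{\omega(r)}{\omega(r_0)}.$$
Then $\chi(r_0)=2$ and $\chi'(r_0)=0$.

On $[0,1/2]$ we have $\alpha''\le-2/e$ and $\omega''\le1/3$. Since $\alpha(r_0)<1$ and $\omega(r_0)=1/(3r_0)$, it follows that $\chi''\le-2/e+r_0<0$ there. On $[1/2,\infty)$, both $\alpha$ and $\omega$ decrease. Hence $\chi\le2$, and $\chi$ is bounded away from $2$ outside every neighborhood of $r_0$.

By (12) and the inequality of arithmetic and geometric means,
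$$D(t)\operatorname{tr}(\Pi F_{\kappa_t})\le\frac8{27}(\operatorname{tr}G)^2\Big(\frac12\int\chi(at)\,\mu(da)\Big)^2\le\frac8{27}(\operatorname{tr}G)^2.\tag{13}$$

The function $D$ is continuous, with $D(0)=0$. If it reaches $\varepsilon^2$, apply (13) at that time. Otherwise every $\kappa_t$ is admissible, and $\operatorname{tr}(\Pi F_{\kappa_t})\to0$ as $t\to\infty$ by (12). In both cases,
$$\varepsilon^2\inf_{\kappa\in\mathcal C(\nu,\varepsilon)}\operatorname{tr}(\Pi F_\kappa)\le\tfrac8{27}\big(\operatorname{tr}\Pi^{1/2}\big)^2.\tag{14}$$
This extends to singular $\Pi$ by considering $\Pi+\eta I$. Now (6) and Lemma 2 prove (a).

**Step 4: near equality.** In the setting of (b), let $\Pi_k$ attain the maximum in (6). By (14) and the uniqueness in Lemma 2, $\Pi_k\to\Pi_*$. For large $k$, apply Steps 1–3 to $(\nu_k,\Pi_k)$.

Since $J(\nu_k,\varepsilon_k)>0$, there is a time $t_k$ with $D(t_k)=\varepsilon_k^2$. By (13), $at_k\to r_0$ in $\mu_k$-probability. Then (12) gives $t_k\to r_0/a_0$, so $\mu_k$ converges to the point mass at $a_0$.

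Choose intervals $I_k$ shrinking to $a_0$ with $\mu_k(I_k)\to1$. Apply the function $a^{-1}\mathbf 1_{I_k}(a)$ of $-\mathcal L$ to each $\beta_l$, and call the result $\psi_l$. Then $\|\psi\|$ is bounded in $k$, and
$$\sum_l\mathcal E(\psi_l)\to\Gamma,\qquad\sum_l\langle\beta_l,\psi_l\rangle\to\Gamma,$$
$$|\mathcal E(\psi_l,\phi)-a_0\langle\psi_l,\phi\rangle|\le o(1)\big(\|\phi\|+\mathcal E(\phi)^{1/2}\big).\tag{15}$$
These properties survive small perturbations in the form norm, so we may assume $\psi_l\in C_b^\infty$. With $\mathbf e_l$ the coordinate vectors,
$$\sum_l\int|\nabla\psi_l-\mathbf e_l|_G^2\,d\nu_k=\sum_l\big(\mathcal E(\psi_l)-2\langle\beta_l,\psi_l\rangle+G_{ll}\big)\to0.\tag{16}$$

The laws of $(x-\psi(x),\psi(x))$ under $\nu_k$ are tight. Let $(C,Y)$ be a subsequential limit, so that $C+Y\sim\nu$. For $h\in C_b^\infty(\mathbb R^{2d})$, insert $\phi(x)=h(x-\psi(x),\psi(x))$ in (15). By (16), $\nabla\phi-\nabla_2h\to0$ in $L^2(\nu_k)$, where $\nabla_2$ is the gradient in the second argument. Since $\psi$ is bounded in $L^2$, we may pass to the limit:
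$$a_0\,\mathbb E[Yh(C,Y)]=G_*\,\mathbb E[\nabla_2h(C,Y)].$$
Taking complex exponentials for $h$ shows that the characteristic function $\varphi(p,q)$ of $(C,Y)$ satisfies $\nabla_q\varphi=-\Sigma_*q\,\varphi$. So $Y\sim\mathcal N(0,\Sigma_*)$ is independent of $C$. This proves (b).

**Step 5: equality.** Suppose that equality holds in (a). Apply Step 4 to the constant sequence. Then $G=G_*$, the measure $\mu$ is the point mass at $a_0$, and $\nu$ is the law of $X=C+Y$ as above.

The score of this Gaussian convolution satisfies $\beta(X)=a_0\mathbb E[Y|X]$. On the other hand,
$$\|\beta\|^2=\Gamma\int a\,\mu(da)=\Gamma a_0=a_0^2\,\mathbb E|Y|^2.$$
Thus $Y$, and hence $C$, is a function of $X$. The conditional laws of $X$ given $C$ are mutually equivalent, so $C$ is constant.

Conversely, $J$ is invariant under translations of $\nu$, so let $\nu=\mathcal N(0,\Sigma_*)$. Then $G_*\rho(x)=a_0x$ and $\mathbb E|W|^2=3\varepsilon^2/2$. Every admissible $\kappa$ therefore has $\mathbb E[W^\top\hat W]\ge\varepsilon^2$, and
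$$\operatorname{tr}(\Pi_*F_\kappa)=a_0^2\,\mathbb E\big|\mathbb E[W|\hat W]\big|^2\ge a_0^2\,\frac{(\mathbb E[W^\top\hat W])^2}{\mathbb E|\hat W|^2}\ge\frac{8\Gamma^2}{27\varepsilon^2}.\tag{17}$$
This proves (c). ∎

### B. The largest loss over all noise laws

Smoothing now removes every regularity assumption on the noise.

**Theorem 3:** *For the ensemble (4), every $\varepsilon>0$ and every probability measure $\nu$ on $\mathbb R^d$,*
$$\limsup_{n\to\infty}\delta_n^*(\nu,\varepsilon)\le1-2\Phi\Big(-\sqrt{\tfrac2{27}}\,\frac{\Gamma_P}\varepsilon\Big).$$
*Equality holds if and only if $\nu$ is Gaussian with covariance $\Sigma_*$.*

*Proof.* The law $\nu_s=\nu*\mathcal N(0,s^2I)$ has finite Fisher information. For small $s>0$, put $\varepsilon_s=\varepsilon-3s\sqrt{\operatorname{tr}P}$ and take $\kappa\in\mathcal C(\nu_s,\varepsilon_s)$.

In Lemma 4, let $k$ apply the kernel of $\kappa$ and then the posterior kernel. At $h=0$, the output has law $\nu$. Its root-mean-square $P$-distance from $W$ is at most $\varepsilon_s+2s\sqrt{\operatorname{tr}P}<\varepsilon$. Its score is a conditional expectation of $m_\kappa$, so $F\preceq F_\kappa$. Hence
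$$\limsup_n\delta_n^*(\nu,\varepsilon)\le\Psi\big(J(\nu_s,\varepsilon_s)\big)\le\Psi\Big(\frac{8\Gamma_P^2}{27\varepsilon_s^2}\Big).\tag{18}$$
Letting $s\to0$ proves the bound. The stated Gaussian laws attain it, by Thm. 2 and Prop. 1(c).

Conversely, suppose that $\nu$ attains the bound. Then (18) forces $\varepsilon_s^2J(\nu_s,\varepsilon_s)\to\frac8{27}\Gamma_P^2$. By Prop. 1(b), $\nu$ is a nondegenerate Gaussian convolution, so it has finite Fisher information. The upper bound in Thm. 2 now forces equality in Prop. 1(a), and Prop. 1(c) identifies $\nu$. ∎

**Remark 4:** The worst noise is shaped like the optimal ellipsoid around $\Theta$. Its size is fixed by $\operatorname{tr}(P\Sigma_*)=\frac32\varepsilon^2$. That is, its mean-square error under minimum-variance regulation is one and a half times the squared precision.

## VI. CASE STUDIES

We use the two models of [1], with their input constraints removed.

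### A. Linear system

Let $d=2$, $A=0.9I$, $B=0.7I$ and $\Theta=[-r,r]^2$ with $r=0.09$. Then $P=I$ and $\Gamma_P=0.18$. For $\nu=\mathcal N(0,\sigma^2I)$,
$$J(\nu,\varepsilon)=\frac{2r^2c^2}{\sigma^2},\qquad c=\max\Big\{0,\,1-\frac{\varepsilon^2}{4\sigma^2}\Big\}.$$
The upper bound comes from $\hat W=cW+\sqrt{1-c^2}\,W'$, with $W'$ an independent copy of $W$. The lower bound follows as in (17), with $\Pi=r^2I$.

The table gives the loss of the ensemble (4) at $\varepsilon=0.5$.

| $\sigma^2$ | 0.01 | 0.1 | 0.1875 | 0.5 |
|---|---|---|---|---|
| Identity relation of [1], $\Psi(2r^2/\sigma^2)$ | 0.475 | 0.159 | 0.117 | 0.072 |
| Optimal refinement, $n\to\infty$ | 0 | 0.060 | **0.078** | 0.063 |

By Thm. 3, no noise law has a larger limiting loss than the Gaussian law in the highlighted column.

### B. Van der Pol oscillator

Here $x_1^+=x_1+0.1x_2+w_1$. The input and the offset enter only the second coordinate, and $|\gamma|\le0.03\,|(1-x_1^2)x_2|$. Choose the interface so that $b_1+b_2=0$.

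Use the construction of Sec. III with a dither that is uniform on $\{0\}\times[-\eta/2,\eta/2]$. The posterior kernel can be chosen so that $z-\hat w\in\{0\}\times[-\eta,\eta]$ always. Then
$$e_1^+=0.9e_1+0.1(e_1+e_2),\qquad|e_1^++e_2^+|\le\eta.$$
So the relation $\{|e_1|\le\eta,\ |e_1+e_2|\le\eta\}$ is invariant. It has precision $\varepsilon=\sqrt5\,\eta$. By data processing and Lemma 3, its state-dependent loss is at most $0.03\,|(1-x_1^2)x_2|/\eta$. This holds for every noise law, including discrete and degenerate ones.

## VII. CONCLUSIONS & FUTURE WORK

With a contracting interface and a positive precision, parameter-independent refinement needs no help from the process noise. For a fixed contraction factor, its worst-case loss has order $\min\{1,\Gamma/\varepsilon\}$. For large linear ensembles, we found the exact limiting loss under noise with finite variance and Fisher information. We also showed that one Gaussian law is, up to translation, the worst of all noises.

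Three questions remain open. The first is the worst noise for a single subsystem of fixed dimension. The other two are how the constant $8/27$ changes under randomized interfaces, and how it changes when the abstract model may have a different noise law.

## REFERENCES

[1] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Correct-by-design control of parametric stochastic systems. *IEEE CDC*, 2022. arXiv:2210.08269.

[2] S. Haesaert, S. Soudjani, and A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.*, 2017.

[3] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Bayesian formal synthesis of unknown systems via robust simulation relations. arXiv:2304.07428.

[4] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Verifying the unknown: Correct-by-design control synthesis for networks of stochastic uncertain systems. *IEEE CDC*, 2023.

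[5] B. van Huijgevoort and S. Haesaert. Similarity quantification for linear stochastic systems: A coupling compensator approach. *Automatica*, 2022.

[6] T. Badings and A. Abate. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062.

[7] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619.

[8] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 2019.

[9] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[10] Y. Blau and T. Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.

[11] A. Aimoldin, Y. Chen, A. Mussabayeva, and X. Liu. Detecting a shift is not enough: Exact minimax limits of linear representation repair. arXiv:2610.08069.

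[12] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

[13] L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.*, 1988.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.

[16] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.
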